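# Short Convergence Proofs for Block Coordinate Descent under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan's method **OBCD** minimizes a nonsmooth composite function on the Stiefel manifold by transforming $k$ rows at a time. Its main convergence result has two halves: an $\mathcal O(1/\epsilon)$ bound for reaching an $\epsilon$-block-$k$ stationary point, and last-iterate rates under the Kurdyka–Łojasiewicz (KL) inequality. We prove the first half at full strength from a single descent inequality. The second half has no proof at full strength, because a $3\times2$ example with the $\ell_1$ norm refutes it. We prove a corrected version for smooth regularizers with any $k\ge2$, and for finite convex regularizers with $k\ge\min\{n,(r+1)(r+2)/2\}$, where the variable is $n\times r$. The proof inserts one trial rotation into the subproblem, counts how often the best block is drawn, and applies the Cauchy–Schwarz inequality. It needs no optimality condition for the subproblem and no recursion for the length of the trajectory.

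## 1 Introduction

This paper concerns the problem
$$\min_{X\in\mathcal M}\ F(X)\triangleq f(X)+h(X),\qquad \mathcal M\triangleq \mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^{\mathsf T}X=I_r\},\tag{1}$$
and the algorithm **OBCD** that Yuan (2023) designed for it. Fix a block size $2\le k\le n$. The standing assumptions are Yuan's.

**(Asm-i)** The function $f$ is differentiable. There is a symmetric $H$ with $\|H\|_{\mathsf{sp}}\le L_f$ such that, whenever $X$ and $Y$ differ in at most $k$ rows,
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac12\|Y-X\|_H^2.\tag{2}$$

**(Asm-ii)** The function $h(X)=\sum_{i,j}h(X_{ij})$ is proper and lower semicontinuous.

**(Asm-iii)** The $k\times k$ subproblems of Section 2 are solved globally.

Some of Yuan's conclusions are false under these assumptions. For those, we add one of the following.

**(Sm)** The function $h$ has an $L_h$-Lipschitz gradient, and $\|\nabla F\|\le C_F$ on $\mathcal M$. Any $k\ge2$ is allowed.

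**(Cv)** The function $h$ is finite and convex, $\nabla f$ is Lipschitz, and $k\ge\min\{n,(r+1)(r+2)/2\}$.

The bound $C_F$ and the Lipschitz continuity of $\nabla f$ are already used in Yuan's analysis. The new restrictions are those on $h$ and $k$.

### 1.1 Motivating Applications

Problem (1) includes $\ell_0$-regularized, $\ell_1$-regularized and nonnegative PCA. The complexity theorem covers all three. Condition (Sm) covers ordinary PCA and smoothed penalties. Condition (Cv) covers $\ell_1$-regularized PCA, with a block size that need not grow with $n$.

### 1.2 Related Work

We write "Theorem Y4.2" for Theorem 4.2 of Yuan (2023), and similarly for its other statements.

▶ **The Original Analysis.** Yuan reaches the last-iterate rates through the optimality condition of the subproblem, a four-term subgradient estimate (Lemma Y4.4), and two recursions for step lengths and their tail sums. This follows the deterministic KL method of Attouch & Bolte (2009) and Bolte et al. (2014). From the latter we keep the finite covering of the cluster set. We know of no other proof of these results for **OBCD**.

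▶ **Randomized Methods under the KL Inequality.** Zhang (2026) shows that a KL inequality need not survive taking expectations. Z. Yang et al. (2026) obtain almost sure rates for methods whose steps are bounded above, and below in conditional mean, by a common residual. The closest work is W. Yang (2026), who proves almost sure finite length when the constraints separate over the blocks. That proof singles out draws that achieve a fixed share of the available decrease, and applies the KL inequality at a proximal point that is never computed. We use both devices. It then telescopes a modified desingularizing function and transfers summability by a conditional Borel–Cantelli lemma. We need neither of these steps, since we treat only power-type KL inequalities, as Yuan does.

▶ **Other Ingredients.** Deducing finite length from decay of the objective by Cauchy–Schwarz is classical for gradient flows (Colding & Minicozzi, 2015; Haraux & Jendoubi, 2015). Our estimate under (Sm) is the usual one for Riemannian coordinate descent (Shalit & Chechik, 2014). Our estimate under (Cv) adapts the principle that $m+1$ coordinates suffice under $m$ linear constraints (Tseng & Yun, 2009; Necoara & Patrascu, 2014). It is also well known that coordinate descent can stall on a nonseparable nonsmooth term (see Tseng, 2001).

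### 1.3 Contributions and Notations

We regard Theorems Y4.2 and Y4.11 as the two halves of the main result. The table also records the accompanying statements.

| Yuan's statement | Outcome here |
|---|---|
| **Y4.2**, $\mathcal O(1/\epsilon)$ complexity | Proved as stated (Theorem 4.1) |
| **Y4.11**, last-iterate rates | False as stated; corrected under (Sm) or (Cv) (Theorem 4.5) |
| Y4.10, finite length | Proved almost surely under (Sm) or (Cv); undecided for general $h$ |
| Y4.6, complexity for critical points | False as stated; proved under (Sm) (Theorem 4.2) |
| Y3.1 and Y3.2, completeness | Proved (Theorem 3.1) |
| Y3.8, optimality hierarchy | Part (a) false as stated; corrected in Theorem 3.2 |

Our proof of Theorem Y4.2 is a compressed form of the standard telescoping argument, which Yuan also uses. The substantial simplification is in Theorems 4.2 and 4.5. No result of Yuan (2023) is used.

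Throughout, $\|\cdot\|$ is the Frobenius norm and $\|X\|_H^2=\mathrm{vec}(X)^{\mathsf T}H\,\mathrm{vec}(X)$. A *block* is a $k$-subset $B$ of $[n]$, and there are $N\triangleq\binom nk$ blocks. The matrix $U_B$ consists of the columns of $I_n$ indexed by $B$. We write $\partial$ for the limiting subdifferential, with $\partial F=\nabla f+\partial h$, and $\iota_{\mathcal M}$ for the indicator function of $\mathcal M$. Finally,
$$F_\iota\triangleq F+\iota_{\mathcal M},\qquad F_{\inf}\triangleq\min_{\mathcal M}F,\qquad \partial_{\mathcal M}F(X)\triangleq\{G-XG^{\mathsf T}X:G\in\partial F(X)\}.$$

## 2 The OBCD Algorithm

▶ **The Update.** For $X\in\mathcal M$ and $V\in\mathrm{St}(k,k)$, let
$$X_B(V)\triangleq X+U_B(V-I)U_B^{\mathsf T}X.$$
This multiplies the rows in $B$ by $V$. Hence $X_B(V)\in\mathcal M$ and $\|X_B(V)-X\|\le\|V-I\|$. When $F(X)<\infty$, Yuan's surrogate can be written as
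$$\mathcal K(V;X,B)\triangleq F(X)+\ell_X(X_B(V))+\tfrac12\|V-I\|_Q^2+\tfrac\alpha2\|V-I\|^2,$$
where $\alpha>0$ and $\ell_X(Y)\triangleq\langle\nabla f(X),Y-X\rangle+h(Y)-h(X)$.

There are two rules for $Q=Q(X,B)$. The *exact rule* takes the quadratic form $A\mapsto\|U_BAU_B^{\mathsf T}X\|_H^2$. The *scalar rule* takes $\varsigma I$, with $\varsigma$ between the spectral norm of that form and $L_f$. Both satisfy
$$\|X_B(V)-X\|_H^2\le\|V-I\|_Q^2\le L_f\|V-I\|^2.\tag{3}$$

▶ **The Algorithm.** Start from $X^0\in\mathcal M$ with $F(X^0)<\infty$. For $t=0,1,\dots$:

- **(S1)** Draw a block $B^t$ uniformly, independently of the past.
- **(S2)** Take a minimizer $\bar V^t$ of $\mathcal K(\cdot\,;X^t,B^t)$ over $\mathrm{St}(k,k)$.
- **(S3)** Set $X^{t+1}=X^t_{B^t}(\bar V^t)$.

Ties may be broken by any rule that depends on the draws so far.

▶ **The Predicted Decrease.** Define
$$d_t\triangleq\|\bar V^t-I\|,\qquad \Delta_B(X)\triangleq F(X)-\min_V\mathcal K(V;X,B),\qquad \Delta(X)\triangleq\max_B\Delta_B(X).$$

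**Lemma 2.1.** (Proof in Appendix A.1) *We have $\Delta_B\ge0$ and*
$$F(X^t)-F(X^{t+1})\ \ge\ \tfrac\alpha2d_t^2+\Delta_{B^t}(X^t).\tag{4}$$

Any trial matrix $V$ gives a lower bound on $\Delta_B$. So we never have to examine the actual minimizer.

**Lemma 2.2.** (Proof in Appendix A.2) *Let $X\in\mathcal M$.*

**(a)** *Under (Sm), put $G=\nabla F(X)$, $\beta=C_F+L_f+L_h+\alpha$ and $\gamma=\frac{n(n-1)}{k(k-1)}$. Then*
$$\frac1N\sum_B\Delta_B(X)\ge\frac{\|G-XG^{\mathsf T}X\|^2}{8\beta\gamma}.$$

**(b)** *Under (Cv), there is $C>0$, independent of $X$, such that*
$$n\Delta(X)\ge F(X)-F(Y)-C\|Y-X\|^2\quad\text{for all }Y\in\mathcal M.$$

## 3 Optimality Analysis

The convergence proofs do not depend on the two theorems of this section.

▶ **Basis Representation of Orthogonal Matrices.** Yuan does not specify how the blocks are enumerated. We list them lexicographically as $B_1,\dots,B_N$. Givens-type elimination (Golub & Van Loan, 2013) then handles all $k$ at once.

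**Theorem 3.1.** (Proof in Appendix B.1)

**(a)** *Every $D\in\mathrm{St}(n,n)$ is a product $W_N\cdots W_1$, where $W_i=I+U_{B_i}(V_i-I)U_{B_i}^{\mathsf T}$ and $V_i\in\mathrm{St}(k,k)$.*

**(b)** *For any $X^0,X\in\mathcal M$, some such product maps $X^0$ to $X$.*

▶ **Optimality Conditions and Their Hierarchy.** A point $X$ is *critical* if $0\in\partial_{\mathcal M}F(X)$. It is *block-$k$ stationary*, or a $\mathrm{BS}_k$-point, if $I$ minimizes $\mathcal K(\cdot\,;X,B)$ for every $B$. Equivalently, $\Delta(X)=0$.

**Theorem 3.2.** (Proof in Appendix B.2)

**(a)** *Under (Sm) or (Cv), every $\mathrm{BS}_k$-point is critical.*

**(b)** *Every global minimizer is a $\mathrm{BS}_k$-point.*

**(c)** *Every $\mathrm{BS}_{k+1}$-point is a $\mathrm{BS}_k$-point, when both notions use the exact rule or both use one fixed $\varsigma$.*

**(d)** *The converses of (a), (b) and (c) can fail.*

## 4 Convergence Analysis

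### 4.1 Iteration Complexity

Following Yuan, call $X$ an $\epsilon$-$\mathrm{BS}_k$-point if
$$R(X)\triangleq\frac1N\sum_B\mathrm{dist}^2\big(I,\ \arg\min_V\mathcal K(V;X,B)\big)\le\epsilon.$$
Put $\tilde c\triangleq\frac2\alpha(F(X^0)-F_{\inf})$.

**Theorem 4.1.** (Proof in Appendix C.1) *Assume only (Asm-i)–(Asm-iii).*

**(a)** *For all $t$, $\ \frac\alpha2\|X^{t+1}-X^t\|^2\le\frac\alpha2d_t^2\le F(X^t)-F(X^{t+1})$.*

**(b)** *We have $\sum_{t\ge0}\mathbb E R(X^t)\le\tilde c$. Hence $\min_{t\le T}\mathbb ER(X^t)\le\epsilon$ once $T\ge\tilde c/\epsilon$. Moreover, the expected number of iterations before the first $\epsilon$-$\mathrm{BS}_k$-point is at most $\tilde c/\epsilon$.*

**Theorem 4.2.** (Proof in Appendix C.1) *Under (Sm),*
$$\sum_{t\ge0}\mathbb E\,\mathrm{dist}^2(0,\partial_{\mathcal M}F(X^t))\le4\alpha\beta\gamma\tilde c.$$
*Hence, among any $T\ge4\alpha\beta\gamma\tilde c/\epsilon$ terms of this sum, one is at most $\epsilon$.*

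For $h=0$ we have $4\alpha\beta\le8(C_F^2+L_f^2+\alpha^2)$. The corresponding factor in Theorem Y4.6 is $72(C_F^2+L_f^2+\alpha^2)$.

### 4.2 Convergence Rate under KL Inequality

Under (Sm) or (Cv), $F$ is continuous. Yuan's KL hypothesis (Assumption Y4.7 with Proposition Y4.9) then reads as follows.

**Assumption 4.3.** *Each $\bar X\in\mathcal M$ has an exponent $\sigma\in[0,1)$ and a constant $c>0$ such that*
$$\mathrm{dist}(0,\partial F_\iota(X))\ge c\,(F(X)-F(\bar X))^\sigma$$
*for all $X\in\mathcal M$ near $\bar X$ with $F(X)>F(\bar X)$.*

This holds whenever $F$ is continuous and semi-algebraic (see Bolte et al., 2014).

**Lemma 4.4.** (Proof in Appendix C.2) *Let $\bar X$ have exponent $\sigma$. Put $\theta=2\sigma$ under (Sm), and $\theta=\max\{1,2\sigma\}$ under (Cv). There is $a>0$ such that, for all $X\in\mathcal M$ near $\bar X$,*
$$\Delta(X)\ge a\,(F(X)-F(\bar X))^\theta\quad\text{whenever }F(X)>F(\bar X).\tag{5}$$

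**Theorem 4.5.** (Proof in Appendix C.3) *Suppose Assumption 4.3 holds, together with (Sm) or (Cv). Almost surely, $\sum_td_t<\infty$ and $X^t$ converges to a point $X^\infty$. If $\sigma$ is an exponent of $X^\infty$, then:*

**(a)** *If $\sigma=0$ and (Sm) holds, $X^t=X^\infty$ for all large $t$.*

**(b)** *If $\sigma\in[0,\frac12]$, $\ \|X^t-X^\infty\|=\mathcal O(\rho^t)$ for some $\rho\in(0,1)$.*

**(c)** *If $\sigma\in(\frac12,1)$, $\ \|X^t-X^\infty\|=\mathcal O\big(t^{-(1-\sigma)/(2\sigma-1)}\big)$.*

*The constants may depend on the run. Suppose in addition that (5) holds with $\bar X=X^\infty$ and $X=X^t$ for all $t\ge t_\star$, where $t_\star,a,\sigma$ are nonrandom. Then the termination time in (a) has finite mean, and the rates in (b) and (c) hold for both sides of*
$$\mathbb E\|X^t-X^\infty\|\le\sum_{j\ge t}(\mathbb Ed_j^2)^{1/2}.$$

**Remark 4.6.** Yuan states the rates in expectation and treats $t_\star$ and the KL constants as nonrandom. We make this an explicit hypothesis, which the almost sure statements do not need. The two intermediate inequalities of Theorem Y4.10 are bypassed and are not claimed. We also do not claim finite termination under (Cv).

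## 5 A Counterexample

Let $n=3$ and $r=k=2$, and write $X=[x\ \ y]$. Fix an integer $m\ge2$. Let $\psi(w)=w^{2m}$ on $[-2,2]$, continued by its tangent lines outside this interval. Take
$$h(X)=\|X\|_1,\qquad f(X)=\psi(x_2-x_3)-x_2-x_3-y_1-\tfrac32(y_2-y_3).$$
The gradient $\nabla f$ is Lipschitz, and $F$ is Lipschitz and semi-algebraic. So all of Yuan's hypotheses hold, with $H=L_fI$. For $|w|\le\frac15$, define
$$X(w)=\begin{pmatrix}0&1\\p&0\\q&0\end{pmatrix},\qquad p^2+q^2=1,\quad p-q=w,\quad p,q\in[\tfrac35,\tfrac45].$$

**Proposition 5.1.** (Proof in Appendix D) *For every $\alpha>0$ and either rule for $Q$:*

**(a)** *Every $X(w)$ satisfies $\mathrm{dist}(0,\partial_{\mathcal M}F(X(w)))\ge\frac12$. Every $\sigma\in[0,1)$ is an exponent of $X(0)$.*

**(b)** *$X(0)$ is a $\mathrm{BS}_2$-point.*

**(c)** *Start **OBCD** at $X(w_0)$ with $w_0>0$ small. Every iterate has the form $X(w_t)$, and $X^t\to X(0)$ almost surely. On every run, $\|X^t-X(0)\|\ge c'(t+1)^{-1/(m-1)}$ for a nonrandom $c'>0$.*

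Parts (a) and (b) refute Theorem Y3.8(a). Parts (a) and (c) refute Theorem Y4.6. They also refute each of the three cases of Theorem Y4.11, taking $m$ large for the last case.

**Remark 5.2.** Stationarity on a block supplies a subgradient that depends on the block. The proofs of Theorem Y3.8(a) and Lemma Y4.4(b) use one subgradient for all blocks. At $X(0)$, no subgradient serves all three.

## 6 Conclusions

The complexity theorem for **OBCD** follows from inequality (4) alone. The last-iterate theorem needs a further hypothesis. Under (Sm) or (Cv), it follows from a trial rotation, the law of large numbers and Cauchy–Schwarz. We leave open whether the block size in (Cv) can be lowered, and whether finite length holds for the $\ell_1$ norm with $k=2$.

# Appendix

Appendices A to D contain the proofs for Sections 2 to 5. They use the following textbook facts (Rockafellar & Wets, 1998, Chapters 6, 8 and 10).

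- The normal space to $\mathcal M$ at $X$ is $\mathcal N_X=\{X\Lambda:\Lambda=\Lambda^{\mathsf T}\}$.
- If $F$ is locally Lipschitz, then $\partial F_\iota(X)\subseteq\partial F(X)+\mathcal N_X$. If $F$ is differentiable, then $\nabla F(X)+\mathcal N_X\subseteq\partial F_\iota(X)$.
- (Fermat's rule) If $Y$ minimizes $F_\iota+g$ with $g$ smooth, then $-\nabla g(Y)\in\partial F_\iota(Y)$.
- If $F$ is continuous on $\mathcal M$, then $\partial F_\iota$ has a closed graph.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Since $\mathcal K(I;X,B)=F(X)$, we have $\Delta_B\ge0$. By (2) and (3),
$$F(X_B(V))+\tfrac\alpha2\|V-I\|^2\le\mathcal K(V;X,B).\tag{6}$$
At a minimizer $V$, the right side equals $F(X)-\Delta_B(X)$. This is (4). ∎

### A.2 Proof of Lemma 2.2

In both parts the trial matrix is $V=e^A$ with $A$ skew-symmetric. Diagonalizing $A$ unitarily gives
$$\|V-I\|\le\|A\|,\qquad\|V-I-A\|\le\tfrac12\|A\|^2.\tag{7}$$

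**Part (a).** Let $P=U_B^{\mathsf T}GX^{\mathsf T}U_B$, so that $\|P\|\le C_F$. Then
$$-\Delta_B(X)\overset{①}{\le}\langle P,V-I\rangle+\tfrac{L_h+L_f+\alpha}2\|V-I\|^2\overset{②}{\le}\langle P,A\rangle+\tfrac\beta2\|A\|^2,$$
where ① uses (3) and the smoothness of $h$, and ② uses (7). Choosing $A=-(P-P^{\mathsf T})/(2\beta)$ gives $\Delta_B(X)\ge\|P-P^{\mathsf T}\|^2/(8\beta)$.

The matrix $P-P^{\mathsf T}$ is the $B\times B$ submatrix of $W=GX^{\mathsf T}-XG^{\mathsf T}$. The diagonal of $W$ is zero, and each off-diagonal entry lies in a fraction $1/\gamma$ of these submatrices. So the average of $\|P-P^{\mathsf T}\|^2$ over $B$ is $\|W\|^2/\gamma$. Finally, $\|W\|\ge\|WX\|=\|G-XG^{\mathsf T}X\|$.

**Part (b).** Let $D=Y-X$ and $\delta=\|D\|$. A subscript $i$ on $X$, $Y$ or $D$ denotes a row. All $\mathcal O$-constants are independent of $X$ and $Y$.

*First, we find a move that changes few rows.* By separability, $\ell_X(Y)=\sum_i\ell_i(Y_i)$, where each $\ell_i$ is convex and $\ell_i(X_i)=0$. Consider the linear program
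$$\min_{\lambda\ge0}\ \sum_i\lambda_i\ell_i(Y_i)\quad\text{s.t.}\quad\sum_i\lambda_i=1,\qquad\sum_i\lambda_i(Y_i^{\mathsf T}Y_i-X_i^{\mathsf T}X_i)=0.$$
The point $\lambda_i\equiv1/n$ is feasible because $X,Y\in\mathcal M$. There are $r(r+1)/2+1$ scalar equations, so an optimal vertex $\lambda$ has at most that many nonzero entries. Put $X'=X+\mathrm{Diag}(\lambda)D$. Then
$$\ell_X(X')\overset{①}{\le}\sum_i\lambda_i\ell_i(Y_i)\overset{②}{\le}\frac{\ell_X(Y)}n\overset{③}{\le}\frac{F(Y)-F(X)}n+\mathcal O(\delta^2),\tag{8}$$
where ① uses convexity, ② uses the optimality of $\lambda$, and ③ uses the Lipschitz continuity of $\nabla f$.

*Second, we realize this move by a rotation, up to second order.* By the Cauchy–Binet formula, some $r$ rows of $X$ have determinant at least $\binom nr^{-1/2}$ in absolute value. The singular values of this submatrix are at most $1$, so the smallest is at least $\binom nr^{-1/2}$. The bound on $k$ lets us choose a block $B$ containing these rows and the support of $\lambda$.

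Put $Z=U_B^{\mathsf T}X$ and $E=U_B^{\mathsf T}(X'-X)$. The pseudoinverse of $Z$ satisfies $Z^\dagger Z=I$ and $Z^\dagger=\mathcal O(1)$. The matrix constraint on $\lambda$ gives
$$Z^{\mathsf T}E+E^{\mathsf T}Z=-\sum_i\lambda_iD_i^{\mathsf T}D_i=\mathcal O(\delta^2).$$
Take the skew-symmetric matrix
$$A=EZ^\dagger-(EZ^\dagger)^{\mathsf T}+\tfrac12(Z^\dagger)^{\mathsf T}(E^{\mathsf T}Z-Z^{\mathsf T}E)Z^\dagger.$$
It satisfies $A=\mathcal O(\delta)$ and
$$AZ=E-\tfrac12(Z^\dagger)^{\mathsf T}(Z^{\mathsf T}E+E^{\mathsf T}Z)=E+\mathcal O(\delta^2).$$
By (7), $V-I=\mathcal O(\delta)$ and $X_B(V)=X'+\mathcal O(\delta^2)$. The function $\ell_X$ is Lipschitz on bounded sets, uniformly in $X$. Hence
$$-\Delta(X)\le\mathcal K(V;X,B)-F(X)\le\ell_X(X')+\mathcal O(\delta^2).$$
Now apply (8). ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Part (a).** We induct on $n$. The case $n=k$ is trivial. For $n>k$, let $B_1,\dots,B_j$ be the blocks containing $1$. Start with the unit vector $v=D^{\mathsf T}e_1$. For $i=1,\dots,j$, choose $W_i$ to replace the current subvector $u$ on $B_i$ by $(\|u\|,0,\dots,0)$.

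Zeros outside position $1$ persist, and these blocks cover $[n]$. So $W_j\cdots W_1v=e_1$. The orthogonal matrix $D(W_j\cdots W_1)^{\mathsf T}$ therefore fixes $e_1$ and equals $\mathrm{diag}(1,D')$. The remaining blocks are the $k$-subsets of $\{2,\dots,n\}$, so the induction hypothesis applies to $D'$.

**Part (b).** Complete $X$ and $X^0$ to orthogonal matrices $\hat X$ and $\hat X^0$. Apply (a) to $\hat X(\hat X^0)^{\mathsf T}$. ∎

### B.2 Proof of Theorem 3.2

**Part (a).** Under (Sm), use Lemma 2.2(a). Under (Cv), Lemma 2.2(b) shows that $X$ minimizes $F_\iota+C\|\cdot-X\|^2$. So some $G\in\partial F(X)$ equals $X\Lambda$ with $\Lambda$ symmetric, and then $G-XG^{\mathsf T}X=0$.

**Part (b).** At a global minimizer, (6) gives $\mathcal K(V;X,B)\ge F(X)=\mathcal K(I;X,B)$.

**Part (c).** For $j\notin B$, listed last, $\mathcal K(V;X,B)=\mathcal K(\mathrm{diag}(V,1);X,B\cup\{j\})$.

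**Part (d).** For $j\ge1$, take $n=r=j+1$, $h=0$, $H=0$, $Q=0$ and $f(X)=-2\alpha\langle S,X\rangle$, where $S=jI-\mathbf 1\mathbf 1^{\mathsf T}$. The point $X=I$ is critical because $S$ is symmetric.

Every $j\times j$ principal submatrix $S_{BB}$ is positive semidefinite, so $\langle S_{BB},I-V\rangle\ge0$ for orthogonal $V$. Thus $I$ is a $\mathrm{BS}_j$-point when $j\ge2$. However, $V=I-\frac2n\mathbf 1\mathbf 1^{\mathsf T}$ gives $\mathcal K(V;I,[n])=F(I)-2\alpha$. So $I$ is not a $\mathrm{BS}_{j+1}$-point, and by (b) it is not a global minimizer. ∎

## C Proofs for Section 4

### C.1 Proofs of Theorems 4.1 and 4.2

Theorem 4.1(a) follows from (4) and $\|X^{t+1}-X^t\|\le d_t$. Summing (4) gives, on every run,
$$\sum_td_t^2\le\tilde c,\qquad\sum_t\Delta_{B^t}(X^t)\le\tfrac\alpha2\tilde c.$$
Given the past, $B^t$ is uniform. Hence $\mathbb ER(X^t)\le\mathbb Ed_t^2$, and so $\sum_t\mathbb ER(X^t)\le\tilde c$. Each iterate before the first $\epsilon$-$\mathrm{BS}_k$-point adds more than $\epsilon$ to $\sum_tR(X^t)$. This proves Theorem 4.1(b).

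Likewise, Lemma 2.2(a) gives $\mathbb E\,\mathrm{dist}^2(0,\partial_{\mathcal M}F(X^t))\le8\beta\gamma\,\mathbb E\Delta_{B^t}(X^t)$. Summing over $t$ proves Theorem 4.2. ∎

### C.2 Proof of Lemma 4.4

Let $s=F(X)-F(\bar X)>0$. Shrink the neighborhood so that $s\le1$.

*Under (Sm)*, with $G=\nabla F(X)$, the set $\partial F_\iota(X)$ contains
$$G-\tfrac12X(X^{\mathsf T}G+G^{\mathsf T}X)=(I-\tfrac12XX^{\mathsf T})(G-XG^{\mathsf T}X).$$
Hence $\|G-XG^{\mathsf T}X\|\ge cs^\sigma$, and Lemma 2.2(a) gives (5).

*Under (Cv)*, let $Y$ minimize $F+2C\|\cdot-X\|^2$ on $\mathcal M$. Put $\delta=\|Y-X\|$ and $g=F(X)-F(Y)$, so that $g\ge2C\delta^2$. Lemma 2.2(b) gives
$$n\Delta(X)\ge g/2\ge C\delta^2.$$
If $g\ge s/2$, then $\Delta(X)\ge s/(4n)$. Otherwise $F(Y)-F(\bar X)>s/2$ and $\delta^2\le s/(4C)$. So $Y$ lies in the KL neighborhood of $\bar X$ once $X$ is close enough to $\bar X$. Fermat's rule gives $4C(X-Y)\in\partial F_\iota(Y)$, whence $4C\delta\ge c(s/2)^\sigma$. In both cases, $\Delta(X)$ is at least a constant times $\min\{s,s^{2\sigma}\}=s^\theta$. ∎

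### C.3 Proof of Theorem 4.5

Dividing $f,h,H,Q,\alpha$ by a common positive constant does not change the iterates. So we may assume $F(X^0)-F_{\inf}\le1$. Put $s_t=F(X^t)-\lim_jF(X^j)$. This sequence lies in $[0,1]$ and decreases to $0$.

*First, we count good draws.* Call step $t$ *greedy* if $B^t$ is the first block that maximizes $\Delta_B(X^t)$. Given the past, this has probability exactly $1/N$, so these events are independent. By the strong law of large numbers, the greedy steps almost surely have density $1/N$. Fix a run on which they do.

*Second, we bound the objective.* The cluster set of $(X^t)$ is compact, and $F$ equals $\lim_jF(X^j)$ on it. Cover it by finitely many open neighborhoods from Lemma 4.4. From some time $t_\star$ on, $X^t$ lies in their union. Take the largest of their exponents $\theta<2$ and the smallest of their constants $a$, reduced so that $a<1$. By (4) and (5),
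$$s_{t+1}\le s_t-as_t^\theta\quad\text{at each greedy step }t\ge t_\star\text{ with }s_t>0.$$
If $\theta>1$ and $s_{t+1}>0$, the convexity of $s\mapsto s^{1-\theta}$ turns this into $s_{t+1}^{1-\theta}\ge s_t^{1-\theta}+(\theta-1)a$. The other steps do not increase $s_t$. Therefore, with $\nu_t\sim t/N$ the number of greedy steps in $[t_\star,t)$,
$$s_t\le\Psi(\nu_t),\qquad\Psi(\nu)\triangleq\begin{cases}\max\{1-a\nu,0\},&\theta=0,\\(1-a)^\nu,&0<\theta\le1,\\(1+(\theta-1)a\nu)^{-1/(\theta-1)},&1<\theta<2.\end{cases}\tag{9}$$

*Third, we bound the length.* By (4), $\sum_{j\ge t}d_j^2\le\frac2\alpha s_t$. For $t\ge1$, apply Cauchy–Schwarz on each interval $[2^it,2^{i+1}t)$:
$$\sum_{j\ge t}d_j\le\sum_{i\ge0}\Big(\tfrac2\alpha\,2^it\,s_{2^it}\Big)^{1/2}.\tag{10}$$
By (9), the quantity $(ts_t)^{1/2}$ is

- eventually zero if $\theta=0$;
- $\mathcal O(\rho^t)$ for some $\rho<1$ if $0<\theta\le1$;
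- $\mathcal O(t^{-\tau})$ with $\tau=\frac{2-\theta}{2(\theta-1)}>0$ if $1<\theta<2$.

In each case, the right side of (10) obeys the same bound. So $\sum_td_t<\infty$, the iterates converge, and $\|X^t-X^\infty\|\le\sum_{j\ge t}d_j$.

The cluster set is thus the single point $X^\infty$, and the argument applies with the $\theta$ of that point. Since $\theta=2\sigma$ gives $\tau=\frac{1-\sigma}{2\sigma-1}$, this proves (a), (b) and (c).

*Finally, suppose $t_\star,a,\sigma$ are nonrandom.* Then $\nu_t$ is binomial. By (9) and Hoeffding's inequality,
$$\mathbb Es_t\le\Psi\Big(\frac{t-t_\star}{2N}\Big)+\exp\Big(-\frac{t-t_\star}{2N^2}\Big).$$
Since $\sum_{j\ge t}\mathbb Ed_j^2\le\frac2\alpha\mathbb Es_t$, inequality (10) also holds with $(\mathbb Ed_j^2)^{1/2}$ and $\mathbb Es_{2^it}$ in place of $d_j$ and $s_{2^it}$. This gives the rates in expectation. If $\theta=0$, the iterates stop within $\lceil1/a\rceil$ greedy steps after $t_\star$. The mean termination time is then at most $t_\star+N\lceil1/a\rceil$. ∎

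## D Proof for Section 5

On $\mathcal M$, the objective is
$$F=|x_1|+(|x_2|-x_2)+(|x_3|-x_3)+(|y_1|-y_1)+(|y_2|-\tfrac32y_2)+(|y_3|+\tfrac32y_3)+(x_2-x_3)^{2m}.$$
In particular, $F(X(w))=w^{2m}$.

**Part (a).** The unit vector $z=(0,q,-p)^{\mathsf T}$ satisfies $z^{\mathsf T}X(w)=0$. Every $G\in\partial F(X(w))$ has $G_{22}\le-\frac12$ and $G_{32}\ge\frac12$. So, for every $2\times2$ matrix $\Lambda$,
$$\|G-X(w)\Lambda\|\ge|z^{\mathsf T}Ge_2|\ge\tfrac{p+q}2\ge\tfrac12.$$
This gives the first claim, and also $0\notin\partial F_\iota(X(0))$. Since $\partial F_\iota$ has a closed graph, $\mathrm{dist}(0,\partial F_\iota)$ is bounded away from zero near $X(0)$. Hence every $\sigma\in[0,1)$ is an exponent.

**Part (b).** Let $B=\{1,2\}$ and $V\in\mathrm{St}(2,2)$. Put $u=|V_{12}|=|V_{21}|$ and $v=V_{22}$. Applying $V$ to $X(w)$ gives $|x_1|=pu$, $x_2=pv$ and $|y_2|=u$. The function $\psi$ is convex, and $|\psi'(w)|\le2m\,5^{1-2m}<\frac1{10}$. So the change in $F$ is at least
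$$(p-\tfrac12)u+p(|v|-v)-\tfrac1{10}(1-v)\ \ge\ \tfrac1{10}(u+|v|-1)\ \ge\ 0,$$
where we used $p\ge\frac35$ and $u^2+v^2=1$. By (6), $I$ is the unique minimizer of $\mathcal K(\cdot\,;X(w),B)$. The same computation, with $q$ in place of $p$, applies to $B=\{1,3\}$.

The block $\{2,3\}$ keeps $x_1=0$ and $y=e_1$, and so keeps $F\ge0=F(X(0))$. By (6), $X(0)$ is a $\mathrm{BS}_2$-point.

**Part (c).** By the above, only the block $\{2,3\}$ moves $X(w)$. Suppose it produces $x=(0,p',q')^{\mathsf T}$, and put $w'=p'-q'$. Descent forces $|w'|\le|w|$, so $2p'q'=1-w'^2>0$. If $p'$ and $q'$ were both negative, $F$ would be at least $2$. So both are positive, and the new point is $X(w')$. Thus $X^t=X(w_t)$ for all $t$.

By (4), with $b=2/\sqrt\alpha$,
$$|w_{t+1}-w_t|\le\sqrt2\,d_t\le b|w_t|^m.$$
Choose $w_0\in(0,\frac15]$ with $bw_0^{m-1}\le\frac12$. Then $0<w_t/2\le w_{t+1}\le w_t$ for all $t$, and
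$$w_{t+1}^{1-m}-w_t^{1-m}\le(m-1)w_{t+1}^{-m}(w_t-w_{t+1})\le(m-1)2^mb.$$
Summing this, and using $\|X^t-X(0)\|\ge w_t/\sqrt2$, gives the lower bound.

It remains to show that $w_t\to0$. Let $V$ rotate $(p,q)$ counterclockwise through a small angle $\varphi>0$. Both entries stay positive, so
$$\mathcal K(V;X(w),\{2,3\})-F(X(w))=-\psi'(w)(p+q)\varphi+\mathcal O(\varphi^2),$$
uniformly in $w$. Hence $\Delta_{\{2,3\}}(X(w))$ is bounded away from zero on each interval $[\eta,\frac15]$ with $\eta>0$. Almost surely, the block $\{2,3\}$ is drawn infinitely often. Since $F$ is bounded below, (4) then forces $w_t\to0$. ∎
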